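# Optimal low-rank data compression for gradient computation in linear dissipative data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank compression of the forward solution, for instance by incremental proper orthogonal decomposition (iPOD), reduces the storage needed for an adjoint gradient. We determine how accurate the gradient can be at a given rank. The setting is the identification of the initial state of a homogeneous linear equation from full observations, with $n$ backward Euler steps. The worst case is taken over all accretive matrices, and the compressor is arbitrary, except that it sees the trajectory and not the operator. For rank $r\le n/24$, the optimal relative gradient error is $r^{-1}\exp(-\Theta(r^2/n))$ up to constant factors. It is asymptotic to $1/(2\sqrt3\,r)$ when $r\to\infty$ and $r^2/n\to0$. Storing $r$ weighted snapshots attains both rates. In the latter regime, we give a convection–diffusion equation with small viscosity on which POD and iPOD of rank $r$ have relative gradient error tending to one.

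## 1 Introduction

Gradient methods for time-dependent PDE-constrained optimization solve a state equation forward and an adjoint equation backward. The second solve reads the whole trajectory produced by the first, and in large simulations this trajectory does not fit in memory.

One remedy is checkpointing [2], which recomputes the missing states. Another is to give the adjoint solver a compressed trajectory [3, 4]. Muthukumar, Kouri and Udell [5] use a randomized low-rank sketch for this purpose. Li, Singler and He [1] use the iPOD [6, 7] in a data assimilation problem. They bound the gradient error by the Hilbert–Schmidt error of the compression, and they analyze the resulting inexact gradient method. In one of their parabolic tests, about 13 modes replace 500 snapshots.

The bounds in [1, 5] are useful when the trajectory is close to a matrix of low rank. For transport and wave problems this is known to fail [8, 9]. However, a lower bound for approximating the trajectory is not a lower bound for computing the gradient. Temporal subsampling and random probing [10, 11, 12] produce useful gradients without reconstructing the trajectory. For a different low-rank method, Einkemmer and Mangott [13] report successful optimization in spite of large reconstruction errors. Bakong et al. [14] find the minimum-variance unbiased sketch of given rank for a single vector–Jacobian product. We know of no result that determines the best gradient accuracy obtainable from a trajectory compressed to rank $r$.

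This paper determines it for the linear problem of [1], with identity observation operator, zero forcing and $n$ backward Euler steps. Let $\mathcal E(r,n)$ be the smallest relative gradient error that a compressor of rank $r$ can guarantee for all accretive operators. The compressor may be nonlinear, randomized and offline, but it is not told the operator. We prove

$$\frac{c}{r}\,e^{-Cr^2/n}\le \mathcal E(r,n)\le \frac{C}{r}\,e^{-cr^2/n}\qquad(1\le r\le n/24),$$

and

$$\mathcal E(r,n)=\frac{1+o(1)}{2\sqrt3\,r}\qquad(r\to\infty,\ r^2/n\to0).$$

These results measure how far the method of [1] can be improved uniformly in the viscosity. For $r\ll\sqrt n$ the possible gain is large. The iPOD can be asymptotically as bad as discarding the trajectory, whereas 51 weighted snapshots always give relative error at most $1\%$. On the other hand, every compressor needs rank at least $c\sqrt n$ to guarantee relative error $n^{-1/2}$. With $O(\sqrt n)$ stored states, checkpointing already gives the exact gradient at the cost of one more forward solve. We also show that an algebraic lower bound persists for small time steps when the coercivity constant is fixed.

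The operators in our general lower bounds are specially constructed nonnormal matrices. The bounds therefore do not conflict with the small ranks observed in [1] for a particular diffusion operator.

Section 2 states the problem. Section 3 presents the optimal compressors, and Section 4 proves the lower bounds. Section 5 contains the example for iPOD, and Section 6 concludes.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\chi(\theta)=e^{2\pi \mathrm i\theta}$.

### 2.1 Data assimilation and the gradient error

Let $H$ be a finite-dimensional real Hilbert space, such as a finite element space with the $L^2$ inner product. Let $A:H\to H$ be linear and accretive, that is, $(Av,v)\ge0$ for all $v$. With $\tau=T/n$ and $S=(I+\tau A)^{-1}$, the backward Euler solution of $u'+Au=0$ is $u_j=S^ju_0$. Given observations $\hat u_j$ and $\gamma>0$, the objective function and its gradient are

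$$J(u_0)=\frac\tau2\sum_{j=1}^n\|\hat u_j-u_j\|^2+\frac\gamma2\|u_0\|^2,\qquad \nabla J(u_0)=\gamma u_0+\tau\sum_{j=1}^nS^{*j}(u_j-\hat u_j).$$

The adjoint solve evaluates the last sum. In [1, Algorithm 3] it receives a low-rank matrix $\widetilde U=[\tilde u_1\cdots\tilde u_n]$ in place of $U=[u_1\cdots u_n]$. The gradient error is then

$$\xi=\Xi(U-\widetilde U),\qquad\text{where}\quad \Xi([v_1\cdots v_n])=\tau\sum_{j=1}^nS^{*j}v_j. \tag{1}$$

**Definition 1.** A *compressor of rank $r$* is a possibly randomized rule that receives $H$, $T$, the observations and $u_0,\dots,u_n$, and returns a matrix $\widetilde U$ of rank at most $r$. Its *error* is $(\mathbb E\|\xi\|^2)^{1/2}$. We set

$$\mathcal E(r,n)=\inf\ \sup\ \frac{(\mathbb E\|\xi\|^2)^{1/2}}{T\|u_0\|}.$$

The infimum is over compressors of rank $r$. The supremum is over all $H$, all accretive $A$, all observations and all $u_0\ne0$.

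The choice $\widetilde U=0$ has relative error at most one, and rank $n$ gives error zero. We place no bound on the size of $\widetilde U$.

**Remark 1.** Some restriction on the compressor is necessary. One that knows $A$ could compute $\Xi(U)$ from the full trajectory and encode it in the single column $\tilde u_1$.

**Remark 2.** The hypothesis on the operator in [1, Theorem 7] is $\langle Av,v\rangle+C_1\|v\|_{L^2}^2\ge C_2\|v\|_{H^1}^2$. Every accretive operator on a finite element space satisfies it, for any $C_1>0$, with some $C_2>0$. Thus $\mathcal E$ concerns guarantees that are uniform in $C_2$. Theorem 7 below treats $C_1=0$, $C_2=1$.

### 2.2 Contractions and the Hardy space

**Lemma 1.** *An operator $S$ equals $(I+\tau A)^{-1}$ for an accretive $A$ if and only if $S$ is invertible and $B=2S-I$ is a contraction. In that case, for $j\ge1$ and $k\ge0$, with $0^0=1$,*

$$\|S^j(S-I)^k\|\le (k/j)^{k/2}. \tag{2}$$

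*Proof.* If $v=(I+\tau A)w$, then $\|v\|^2-\|Bv\|^2=4\tau(Aw,w)$. This proves the equivalence. Von Neumann's inequality [15] states that $\|q(B)\|\le\max_{|z|=1}|q(z)|$ for every polynomial $q$. Hence the left side of (2) is at most $\max_t|\cos^jt\,\sin^kt|$. The maximum is attained at $\sin^2t=k/(j+k)$, which gives (2). ∎

Let $\mathbb H^2$ be the Hardy space of the unit disc. Its kernels $k_z(\zeta)=(1-\bar z\zeta)^{-1}$ satisfy $(g,k_z)=g(z)$. The backward shift $g\mapsto(g-g(0))/\zeta$ is a contraction that maps $k_z$ to $\bar zk_z$.

We use Carleson's embedding theorem [16, Chapter II] in the following form. Suppose a positive measure $\mu$ on the open disc gives mass at most $Mt$ to every disc of radius $t$ centered on the unit circle. Then $\int|g|^2d\mu\le CM\|g\|^2$ for all $g\in\mathbb H^2$.

## 3 Data compression by weighted snapshots

If $\tilde u_j=c_ju_j$, then (1) becomes

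$$\xi=\tau\sum_{j=1}^n(1-c_j)Q_ju_0,\qquad Q_j=S^{*j}S^j. \tag{3}$$

This is a quadrature error. However fast the trajectory oscillates, the symmetric operators $Q_j$ decrease with $j$, so an equispaced rule works.

**Algorithm 1** (weighted snapshots, $2\le r\le n$).

1. Set $b=\lceil(n-1)/(r-1)\rceil$, choose a shift $\omega\in\{0,\dots,b-1\}$, and put $\phi_j=((j+\omega)\bmod b)-(b-1)/2$.
2. Set $c_1=1-\phi_1$. For $j\ge2$, set $c_j=b$ if $b$ divides $j+\omega$, and $c_j=0$ otherwise.
3. In the forward solve, store $u_j$ only if $c_j\ne0$.
4. In the adjoint solve, use $c_ju_j$ in place of $u_j$.

At most $1+\lceil(n-1)/b\rceil\le r$ snapshots are stored. Subsampling in time is an established device [10]. The point here is the following uniform bound, whose proof is an operator version of Koksma's inequality.

**Theorem 2.** *For every accretive $A$ and every shift, Algorithm 1 satisfies*

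$$\|\xi\|\le \frac{T\|u_0\|}{2(r-1)}.$$

*If the shift is uniformly random, then $\mathbb E\xi=0$ and*

$$(\mathbb E\|\xi\|^2)^{1/2}\le\frac{T\|u_0\|}{2\sqrt3}\Big(\frac1{r-1}+\frac1n\Big).$$

*Proof.* Put $D_j=Q_j-Q_{j+1}$ for $j<n$, and $D_n=Q_n$. Since $\|S\|\le1$, we have $D_j\succeq0$ and $\sum_jD_j=Q_1\preceq I$. The weights satisfy $\sum_{i\le j}(1-c_i)=\phi_j$. Summation by parts in (3) therefore gives $\xi=\tau\sum_j\phi_jD_ju_0$. By the Cauchy–Schwarz inequality, for every $v\in H$,

$$|(\xi,v)|^2\le\tau^2\sum_j\phi_j^2(D_ju_0,u_0)\sum_j(D_jv,v).$$

Hence $\|\xi\|^2\le\tau^2\sum_j\phi_j^2(D_ju_0,u_0)$. We have $|\phi_j|\le(b-1)/2$, $\mathbb E\phi_j=0$ and $\mathbb E\phi_j^2=(b^2-1)/12$. Together with $b-1\le n/(r-1)$, these give all three claims. ∎

**Remark 3.** The proof uses only that each step is a contraction, so it also covers time-dependent accretive operators. If there is a forcing term $f_j$, apply the argument to each term of Duhamel's formula. The partial sums of $1-c_j$ from any starting index are bounded by $b-1$ in modulus. The first bound thus holds with $\|u_0\|+2\tau\sum_j\|f_j\|$ in place of $\|u_0\|$.

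**Remark 4.** For a fixed shift, $\xi=\Delta u_0$ with $\Delta$ symmetric and $\|\Delta\|\le\eta:=T/(2r-2)$. The inexact method is therefore exact gradient descent for $J(u_0)-\frac12(\Delta u_0,u_0)$. If $\eta<\gamma$, this function is strongly convex. Its minimizer lies within $\eta\|u_0^\star\|/(\gamma-\eta)$ of the minimizer $u_0^\star$ of $J$.

When $r$ is large compared with $\sqrt n$, rules of higher order can exploit the numerical dissipation of backward Euler.

**Theorem 3.** *For $1\le r\le n$ there are weights $c_j$, depending only on $r$ and $n$, of which at most $r$ are nonzero, such that for every accretive $A$*

$$\|\xi\|\le \frac{C}{r}\,e^{-cr^2/n}\,T\|u_0\|.$$

*Proof.* See Appendix A. ∎

## 4 Lower bounds for the gradient error

We first reduce the problem to one fixed trajectory. One construction then gives the correct order for all $r\le n/24$. A second construction, combined with a matrix inequality, gives the sharp constant.

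### 4.1 Reduction to a single trajectory

**Lemma 4.** *Let $K\subset H$ be a subspace containing $u_0,\dots,u_n$, and let $\mathcal R$ be the orthogonal reflection that fixes $K$. Suppose that $\|\Xi(U-\widetilde U)\|\ge\epsilon$ for every $\widetilde U$ of rank at most $r$ with columns in $K$. Then every compressor of rank $r$ has error at least $\epsilon$ for one of the operators $A$ and $\mathcal RA\mathcal R$.*

*Proof.* Both operators are accretive and generate the same trajectory. With the same observations, the output $\widetilde U$ has the same law for both. Split it as $\widetilde U_K+\widetilde U_\perp$, with columns in $K$ and $K^\perp$. Then $\widetilde U_K$ has rank at most $r$. The two gradient errors have norms

$$\|\Xi(U-\widetilde U_K)\mp\Xi(\widetilde U_\perp)\|.$$

By the parallelogram law, the mean of their squares is at least $\epsilon^2$. Now take expectations. ∎

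We verify the hypothesis of this lemma directly. Our lower bounds therefore also hold for compressors that know $A$, provided their modes lie in the span of the snapshots.

### 4.2 The order of the optimal error

**Lemma 5.** *Let $r\ge1$ and $n_0$ be integers with $24r\le n_0\le n$. In dimension $8r^2$ there are a unit vector $u_0$ and two operators satisfying $(Av,v)\ge\|v\|^2/(n_0\tau)$, such that every compressor of rank $r$ has error at least*

$$c\,\frac{n_0\tau}{r}\,e^{-Cr^2/n_0}$$

*for one of them.*

*Proof.* Put $L=2r$. For $1\le l\le L$, define

$$\alpha_l=\frac{2\pi l}{n_0}\le\frac\pi6,\qquad \sigma=\cos\alpha_L-\frac1{n_0}>0.8,\qquad s_l=\sigma e^{\mathrm i\alpha_l},\qquad z_l=2s_l-1.$$

Then $1-|z_l|^2=4\sigma(\cos\alpha_l-\sigma)$ lies between $3/n_0$ and $CL/n_0$. Also,

$$|1-\bar z_lz_{l'}|\le1-|z_l|^2+|z_l-z_{l'}|\le CL/n_0.$$

The normalized kernels $g_l=k_{z_l}/\|k_{z_l}\|$ therefore satisfy

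$$|g_l(z_{l'})|^2=\frac{1-|z_l|^2}{|1-\bar z_lz_{l'}|^2}\ge \frac{c\,n_0}{L^2}. \tag{4}$$

The points $z_l$ have distance at least $1/n_0$ from the unit circle, and their imaginary parts are at least $1/n_0$ apart. A disc of radius $t$ centered on the circle thus contains at most $3n_0t$ of them. Carleson's theorem gives

$$\sum_{l'}|g(z_{l'})|^2\le Cn_0\|g\|^2\qquad(g\in\mathbb H^2). \tag{5}$$

Let $\mathcal M$ be the complex span of $g_1,\dots,g_L$, and let $B$ be the backward shift restricted to $\mathcal M$. Take $H=\mathcal M^L$, regarded as a real space of dimension $8r^2$. On each component let $S=\kappa(I+B)/2$, where $\kappa=n_0/(n_0+1)$. By Lemma 1, $(I+B)/2=(I+\tau A')^{-1}$ with $A'$ accretive. Hence $S=(I+\tau A)^{-1}$ with

$$A=\kappa^{-1}A'+(n_0\tau)^{-1}I,$$

which has the required coercivity.

Set $u_0=L^{-1/2}(g_1,\dots,g_L)$ and $K=\mathbb Cg_1\times\dots\times\mathbb Cg_L$. Since $Sg_l=\kappa\bar s_lg_l$, the trajectory lies in $K$. Let $\widetilde U$ have rank at most $r$ and columns $(a_{lj}g_l)_l$. The complex matrix $(a_{lj})$ then has rank at most $r$. Pairing the $l$th component of (1) with $k_{z_{l'}}$ gives

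$$\xi_l(z_{l'})=\tau M_{ll'}\,g_l(z_{l'}),\qquad M_{ll'}=\sum_{j=1}^n\big(L^{-1/2}(\kappa\bar s_l)^j-a_{lj}\big)(\kappa s_{l'})^j.$$

By (4) and (5), $\|\xi\|\ge c\tau L^{-1}\|M\|_{\rm HS}$.

The matrix $M$ differs by a matrix of rank at most $r$ from $L^{-1/2}\Gamma$, where

$$\Gamma_{ll'}=\sum_{j=1}^n(\kappa\sigma)^{2j}e^{\mathrm ij(\alpha_{l'}-\alpha_l)}.$$

Each summand is positive semidefinite. Keeping only $j\le n_0$ and using the orthogonality of characters, we find $\Gamma\succeq n_0(\kappa\sigma)^{2n_0}I$. The Eckart–Young theorem now yields

$$\|M\|_{\rm HS}\ge\Big(\frac{L-r}{L}\Big)^{1/2}n_0(\kappa\sigma)^{2n_0}\ge c\,n_0e^{-Cr^2/n_0}.$$

Here we used $\kappa^{n_0}\ge e^{-1}$ and $n_0(1-\sigma)\le1+Cr^2/n_0$. Lemma 4 completes the proof. ∎

**Theorem 6.** *For $1\le r\le n/24$,*

$$\frac{c}{r}\,e^{-Cr^2/n}\le \mathcal E(r,n)\le \frac{C}{r}\,e^{-cr^2/n}.$$

*For $0<\epsilon\le1/2$, the least rank $r\ge1$ with $\mathcal E(r,n)\le\epsilon$ is, up to absolute constant factors,*

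$$\min\Big\{\frac1\epsilon,\ \sqrt{n\log\Big(2+\frac1{n\epsilon^2}\Big)},\ n\Big\}.$$

*Proof.* The first claim follows from Theorem 3 and from Lemma 5 with $n_0=n$.

For the second, put $t=r/\sqrt n$ and $y=1/(\epsilon\sqrt n)$. The condition $te^{ct^2}\ge Cy$ is sufficient, and so is $r=n$. If $r\le n/24$, the condition $te^{Ct^2}\ge cy$ is necessary. Both thresholds for $t$ are comparable to $\min\{y,\sqrt{\log(2+y^2)}\}$. ∎

The freedom to choose $n_0$ gives a bound with fixed coercivity.

**Theorem 7.** *Let $\Omega\subset\mathbb R^d$ be a bounded domain. There are $c',C'>0$, depending only on $\Omega$ and $T$, with the following property. Let $n\ge C'r^{2+4/d}$, and let $H\subset L^2(\Omega)$ be spanned by the first $8r^2$ Dirichlet eigenfunctions. For every compressor of rank $r$ there are a unit vector $u_0$ and an operator $A$ on $H$, with $(Av,v)\ge\|v\|_{H^1(\Omega)}^2$, for which the error is at least $c'r^{-1-4/d}$.*

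*Proof.* Comparison with the eigenvalues of a cube inside $\Omega$ gives $\|v\|_{H^1}^2\le\lambda\|v\|^2$ on $H$, where $\lambda=\max\{C_\Omega,1/T\}\,r^{4/d}$ and $C_\Omega$ depends only on $\Omega$. Suppose $n\ge24\lambda Tr^2$, and set $n_0=\lfloor1/(\lambda\tau)\rfloor$. Then $24r^2\le n_0\le n$ and $1/(2\lambda)\le n_0\tau\le1/\lambda$. Transfer the example of Lemma 5 to $H$ by an isometry. ∎

So the coercivity hypothesis of [1] does not by itself guarantee a rank that is polylogarithmic in the accuracy, even with fixed constants. We do not claim that the exponent in Theorem 7 is optimal.

### 4.3 A weighted Welch inequality

A matrix of low rank with a large diagonal must have large off-diagonal entries. This is Welch's bound [17]. Averaging it with weights goes back to Levenshtein [18], and our use of a touching minorant follows the linear programming method of Cohn and Kumar [19]. We need the exact constant for the weight

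$$W(d)=\frac1{4N^2\sin^2(\pi d/N)}=\sum_{k\in\mathbb Z}\frac1{4\pi^2(d+kN)^2},\qquad d\in\mathbb Z_N\setminus\{0\}.$$

**Lemma 8.** *Let $1\le r<N$ and $\rho=r+1$. There is an even function $w:\mathbb Z_N\to[0,3/r^2]$, with $w(d)\le W(d)$ for $d\ne0$, such that the following holds. If $G$ is a complex $N\times N$ matrix of rank at most $\rho$ and $\mu_l=|G_{ll}|$, then*

$$\sum_{l\ne l'}w(l'-l)|G_{ll'}|^2\ge\frac{\rho^{-2}-N^{-2}}{12}\sum_l\mu_l^2-\frac1{2\rho}\sum_{l,l'}w(l'-l)(\mu_l-\mu_{l'})^2. \tag{6}$$

*Proof.* Let $\Lambda(t)=\max\{\rho-|t|,0\}$ on $\mathbb Z$. For $s>0$, define

$$f_s(d)=\frac1{Z_s}\sum_t\Lambda(t)e^{-s|d-t|},\qquad Z_s=\sum_t\Lambda(t)e^{st}=\Big(\sum_{i=0}^re^{s(r/2-i)}\Big)^2.$$

Then $f_s$ is even and $f_s(d)\le e^{-s|d|}$, with equality for $|d|\ge r$. The terms with $i\le r/4$ give $Z_s\ge\rho^2e^{sr/2}/16$, so $f_s\le16e^{-sr/2}$. Put

$$f(d)=\frac1{4\pi^2}\int_0^\infty sf_s(d)\,ds,\qquad w(d)=\sum_{k\in\mathbb Z}f(d+kN).$$

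Then $f\le2/r^2$. Moreover $f(d)\le1/(4\pi^2d^2)$, with equality for $|d|\ge r$. It follows that $w\le W$ away from zero, that $w\le2/r^2+1/(4N^2)\le3/r^2$, and that $w(0)\le f(0)+1/(12N^2)$.

The function $\Lambda$ has the same sum over every residue class modulo $\rho$, and hence so does $f$. Therefore

$$\frac1\rho\sum_{d\in\mathbb Z}f(d)=\sum_{k\in\mathbb Z}f(k\rho)=f(0)+\frac1{12\rho^2},$$

and consequently

$$\frac1\rho\sum_{d\in\mathbb Z_N}w(d)-w(0)\ge\frac{\rho^{-2}-N^{-2}}{12}. \tag{7}$$

Multiplying the rows of $G$ by phases, we may assume $G_{ll}=\mu_l$. Every matrix $X$ of rank at most $\rho$ satisfies $|\operatorname{tr}X|^2\le\rho\|X\|_{\rm HS}^2$. Given numbers $a_l\ge0$, take $X_{ll'}=\sqrt{a_la_{l'}}\,G_{ll'}$ to obtain

$$\sum_{l,l'}a_la_{l'}\big(|G_{ll'}|^2-\rho^{-1}\mu_l\mu_{l'}\big)\ge0. \tag{8}$$

Now $f_s$ is a positive multiple of the autocorrelation of a nonnegative sequence, namely the convolution of $\mathbf 1_{\{0,\dots,r\}}$ with $(e^{-si})_{i\ge0}$. Periodize this sequence modulo $N$, sum (8) over its translates, and integrate in $s$. This shows that (8) holds with $w(l'-l)$ in place of $a_la_{l'}$. Finally, write $2\mu_l\mu_{l'}=\mu_l^2+\mu_{l'}^2-(\mu_l-\mu_{l'})^2$, subtract the diagonal terms, and use (7). ∎

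The constant in (6) is exact when $\rho$ divides $N$. The matrix with $G_{ll'}=1$ for $l\equiv l'\pmod\rho$, and zero otherwise, gives equality even with $W$ in place of $w$.

### 4.4 The sharp constant

Write $b_{jk}=2^{-j}\binom jk$, so that $S^j=\sum_kb_{jk}B^k$ when $S=(I+B)/2$. The next lemma shows that this binomial averaging hardly changes a pulse much wider than $\sqrt n$.

**Lemma 9.** *Let $P$ be the operator on $\ell^2(\mathbb N_0)$ with entries $P_{kk'}=\frac12\sum_{j=1}^nb_{jk}b_{jk'}$, and let $\ell\ge1$. Let $\varphi$ be a real unit vector supported in $[1,n/2-\ell]$, with $\sum_k(\varphi(k+1)-\varphi(k))^2\le\pi^2/\ell^2$. Then $\|(I-P)\varphi\|^2\le3n/\ell^2$.*

*Proof.* Let $X_j$ be the number of heads in the first $j$ tosses of a fair coin. Then $2(P\varphi,\varphi)=\sum_{j=1}^n(\mathbb E\varphi(X_j))^2$. Since $\sum_{j\ge0}b_{jk}=2$ for every $k$, we have $0\preceq P\preceq I$. Using $\varphi(0)=0$, we obtain

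$$2\|(I-P)\varphi\|^2\le2((I-P)\varphi,\varphi)=\sum_{j=1}^n\operatorname{Var}\varphi(X_j)+\sum_{j>n}\mathbb E\varphi(X_j)^2.$$

The Efron–Stein inequality [20, Theorem 3.1] gives

$$\operatorname{Var}\varphi(X_j)\le\frac j4\,\mathbb E\big(\varphi(X_{j-1}+1)-\varphi(X_{j-1})\big)^2.$$

The first sum is therefore at most $n\pi^2/(2\ell^2)$. For $k\le n/2-\ell$, the Markov property and Chebyshev's inequality give

$$\sum_{j>n}b_{jk}=2\,\mathbb P(X_{n+1}\le k)\le n/\ell^2.$$

So the second sum is at most $n/\ell^2$. Since $\pi^2/2+1<6$, the claim follows. ∎

The hard example is a pulse that travels down a channel and loses its energy at a constant rate. Side channels feed into the main one. The forward solution never enters them, but the adjoint solution does, and they preserve the errors made at different times.

**Theorem 10.** *For $2\le r\le\sqrt n$,*

$$\frac{1-C(r^2/n)^{1/4}}{2\sqrt3\,(r+1)}\le\mathcal E(r,n)\le\frac1{2\sqrt3}\Big(\frac1{r-1}+\frac1n\Big).$$

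*Proof.* The upper bound is Theorem 2. For the lower bound, we may assume that $\epsilon=(r^2/n)^{1/4}$ is smaller than a suitable absolute constant. Set

$$\ell=\lceil\sqrt n/\epsilon\rceil,\qquad N=\lfloor n/2\rfloor-2\ell,\qquad \delta=\sqrt{3n}/\ell,\qquad\rho=r+1.$$

Then $r<N$, and

$$\delta\le C\epsilon,\qquad r\ell/N\le C\epsilon,\qquad 2\tau N\ge T(1-C\epsilon). \tag{9}$$

*Step 1: the operator.* Let $K$ have an orthonormal basis $\mathbf e_x$, $-\ell\le x<N$. Put $m_x=1$ for $x\le0$, and $m_x=\sqrt{1-x/N}$ for $0\le x<N$. Define the contraction

$$B_0\mathbf e_x=\frac{m_{x+1}}{m_x}\,\mathbf e_{x+1}\quad(x<N-1),\qquad B_0\mathbf e_{N-1}=0.$$

We use a finite section of the Sz.-Nagy dilation [15]. Let $H=K^{n+1}$, identify $K$ with its first factor, and put $D=(I-B_0B_0^*)^{1/2}$. Define $B$ by

$$B^*(v_0,\dots,v_n)=(B_0^*v_0,\,Dv_0,\,v_1,\dots,v_{n-1}).$$

Then $B$ is a nilpotent contraction that agrees with $B_0$ on $K$. By Lemma 1, $S=(I+B)/2$ comes from an accretive operator. Since $B^*$ is isometric on vectors with $v_n=0$,

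$$(B^{*k}v,B^{*k'}v')=(B_0^{k'-k}v,v')\qquad(v,v'\in K,\ 0\le k\le k'\le n). \tag{10}$$

Let $u_0=\psi\in K$ be the unit vector proportional to $\sin(\pi x/(\ell+1))$ on $-\ell\le x\le-1$, and zero elsewhere. The trajectory lies in $K$. By Lemma 4, it suffices to consider an arbitrary $\widetilde U$ of rank at most $r$ with columns in $K$.

*Step 2: a formula for the error.* We have

$$\xi=\sum_{k=0}^nB^{*k}g_k,\qquad g_k=\tau\sum_{j=1}^nb_{jk}(u_j-\tilde u_j).$$

Put $F(k,x)=g_k(x)/m_x$, extended by zero for $k\notin[0,n]$. By (10),

$$\|\xi\|^2=\sum_{x-k=x'-k'}F(k,x)F(k',x')\,m^2_{\max(x,x')}.$$

Now $Nm_x^2$ is the number of $y\in\{0,\dots,N-1\}$ with $y\ge x$. Using this, and then Parseval's identity in the variable $x-k$, we get

$$\|\xi\|^2=\int_0^1\frac1N\sum_{y=0}^{N-1}\Big|\sum_{x\le y}h_\theta(x)\Big|^2d\theta,\qquad h_\theta(x)=\sum_kF(k,x)\chi(\theta(x-k)).$$

Let $\hat h_\theta(d)=\sum_{x=0}^{N-1}h_\theta(x)\chi(dx/N)$. Regard $Y(y)=\sum_{x\le y}h_\theta(x)$ as a function on $\mathbb Z_N$. Its cyclic difference $Y(y)-Y(y-1)$ equals $h_\theta(y)$ for $y\ne0$, and $h_\theta(0)-\hat h_\theta(0)$ for $y=0$. Thus

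$$(1-\chi(d/N))\,\widehat Y(d)=\hat h_\theta(d)-\hat h_\theta(0).$$

Apply Parseval's identity on $\mathbb Z_N$ and drop the term $d=0$. With $w\le W$ from Lemma 8, this gives

$$\|\xi\|^2\ge\int_0^1\sum_{d\ne0}w(d)\,|\hat h_\theta(d)-\hat h_\theta(0)|^2\,d\theta. \tag{11}$$

*Step 3: the contributions of $U$ and $\widetilde U$.* The contribution of $\widetilde U$ to $F(k,x)$ is a sum of $r$ products of a function of $k$ and a function of $x$. Hence there are trigonometric polynomials $p_i,q_i$ with

$$\frac{\hat h_\theta(d)}{2\tau N}=a_\theta(d)-\sum_{i=1}^rp_i(\theta)\,q_i(\theta+d/N), \tag{12}$$

where $a_\theta(d)$ is the contribution of $U$.

For $0\le x<N$, put $\varphi_x(k)=\psi(x-k)$. This vector is supported in $[1,n/2-\ell]$, and its squared differences sum to $4\sin^2(\pi/(2\ell+2))\le\pi^2/\ell^2$. Lemma 9 therefore applies to it.

Since $u_j(x)=m_x\sum_kb_{jk}\varphi_x(k)$, the contribution of $U$ to $F(\cdot,x)$ is $2\tau P\varphi_x$. If $P$ were the identity, its contribution to $h_\theta(x)$ would be $2\tau\hat\psi(\theta)$ for all $0\le x<N$, where $\hat\psi(\theta)=\sum_s\psi(s)\chi(\theta s)$. Parseval's identity and Lemma 9 thus give

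$$\int_0^1\Big(|a_\theta(0)-\hat\psi(\theta)|^2+\sum_{d\ne0}|a_\theta(d)|^2\Big)d\theta=\frac1N\sum_{x=0}^{N-1}\|(I-P)\varphi_x\|^2\le\delta^2. \tag{13}$$

*Step 4: the rank constraint.* The kernel

$$G(\theta,\theta')=a_\theta(0)+\sum_{i=1}^rp_i(\theta)\big(q_i(\theta')-q_i(\theta)\big)$$

has rank at most $r+1=\rho$. Its diagonal has modulus $\mu(\theta)=|a_\theta(0)|$, which does not depend on $\widetilde U$. By (12),

$$\hat h_\theta(d)-\hat h_\theta(0)=2\tau N\big(a_\theta(d)-G(\theta,\theta+d/N)\big).$$

Insert this in (11). The triangle inequality, (13) and $w\le3/r^2$ give

$$\frac{\|\xi\|}{2\tau N}\ge\mathcal I^{1/2}-\frac{\sqrt3\,\delta}r,\qquad \mathcal I=\int_0^1\sum_{d\ne0}w(d)\,|G(\theta,\theta+d/N)|^2d\theta. \tag{14}$$

Apply Lemma 8 to the matrix with entries $G(\theta+l/N,\theta+l'/N)$, and integrate over $0\le\theta\le1/N$. With norms in $L^2(0,1)$,

$$\mathcal I\ge\frac{\rho^{-2}-N^{-2}}{12}\|\mu\|^2-\frac1{2\rho}\sum_{d\ne0}w(d)\,\|\mu-\mu(\cdot+d/N)\|^2.$$

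By (13) and the support of $\psi$,

$$\|\mu\|\ge1-\delta,\qquad\|\mu-\mu(\cdot+d/N)\|\le2\delta+\min\{2,\,2\pi\ell|d|/N\}.$$

For representatives $0<|d|\le N/2$, we have $w(d)\le\min\{3/r^2,1/(16d^2)\}$. The last sum is therefore at most $C(\delta^2/r+\ell/N)$. By (9),

$$\mathcal I\ge\frac{1-C\epsilon}{12\rho^2}.$$

Now (14) and (9) give $\|\xi\|\ge T(1-C\epsilon)/(2\sqrt3\,\rho)$, as required. ∎

## 5 A convection–diffusion example for iPOD

In exact arithmetic, the iPOD with the inner product of $H$ never increases the Hilbert–Schmidt norm. Indeed, each truncation in [1, Algorithm 1] either projects the new column orthogonally or deletes a singular value. Hence

$$\|\widetilde U\|_{\rm HS}\le\|U\|_{\rm HS} \tag{15}$$

for all choices of the tolerances. The offline POD also satisfies (15). This property alone prevents optimality.

**Theorem 11.** *Let $1\le r\le\sqrt n$ and $0\le\nu\le1/(nT)$. Discretize*

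$$u_t+T^{-1}u_x-\nu u_{xx}=0\qquad\text{on }\mathbb R/\mathbb Z$$

*by backward Euler and the Fourier–Galerkin method of degree $n$. There is an initial state of unit $L^2$ norm such that every $\widetilde U$ of rank at most $r$ satisfying (15) gives*

$$\|\xi\|\ge T\big(1-C(r^2/n)^{1/5}\big).$$

*Proof.* We may assume that $\epsilon=(r^2/n)^{1/5}$ is small. Let $L=\lceil r^{1/5}n^{2/5}\rceil$, so that $L^2/n\le4\epsilon$, $r/L\le\epsilon^2$ and $2L+1\le n$. Take

$$u_0(x)=(2L+1)^{-1/2}\sum_{|l|\le L}\chi(lx).$$

One time step multiplies the $l$th mode by $s_l=(1+2\pi\mathrm il/n+4\pi^2\nu\tau l^2)^{-1}$. We have $|s_l|\le1$ and $|s_l-\chi(-l/n)|\le Cl^2/n^2$. Consequently $\|u_j-v_j\|\le C\epsilon$ for $j\le n$, where $v_j=u_0(\cdot-j/n)$.

The nonzero singular values of $[v_1\cdots v_n]$ all equal $\sqrt{n/(2L+1)}$. Since $\widetilde U$ has rank at most $r$ and $\|\widetilde U\|_{\rm HS}\le\sqrt n$,

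$$\sum_j(\tilde u_j,u_j)\le\|\widetilde U\|_{\rm HS}\Big(\sqrt{\frac{rn}{2L+1}}+C\epsilon\sqrt n\Big)\le C\epsilon n.$$

It follows from (1) that

$$\|\xi\|\ge(\xi,u_0)=\tau\sum_j\big(\|u_j\|^2-(\tilde u_j,u_j)\big)\ge T(1-C\epsilon).\qquad∎$$

The flat singular values of a translated pulse are the familiar obstruction to model reduction [8, 9]. Under (15), this obstruction passes to the gradient. Algorithm 1 avoids it by amplifying the snapshots it keeps, and its gradient error on the same example is at most $T/(2r-2)$.

## 6 Conclusion

For homogeneous linear data assimilation with accretive operators, full observations and backward Euler, we determined up to constant factors the worst-case rank needed for any gradient accuracy by a compressor that sees only the trajectory. We also found the sharp error constant for $1\ll r\ll\sqrt n$. Weighted snapshots attain these bounds, while POD and iPOD can have relative error close to one in that range. The optimal exponent under a fixed coercivity constant remains open. So do the corresponding questions for partial observations and for nonlinear constraints, where the trajectory also enters the adjoint operator.

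## Appendix A Proof of Theorem 3

For integers $\beta\ge1$ and $p\ge0$, induction on $p$ with Pascal's rule gives

$$\sum_{t=0}^{\beta-1}x^t=\sum_{k=0}^{p-1}\binom\beta{k+1}(x-1)^k+(x-1)^p\sum_{t=0}^{\beta-1}\binom{\beta-1-t}{p}x^t. \tag{16}$$

Fix $p\ge1$ and $\eta=1/(2e^2)$. For each power of two $m\le n$, consider the indices in $[m,2m)\cap[1,n]$ and put $b=\lfloor\eta\sqrt{pm}\rfloor$.

If $b<p$, give all these indices weight one. They cause no error, and their number is at most $m\le\sqrt{pm}/\eta$.

If $b\ge p$, divide them into at most $m/b+1$ consecutive blocks of length at most $b$. On a block $\{j_0,\dots,j_0+\beta-1\}$, let $c_{j_0+t}$ be the coefficient of $x^t$ in the first sum on the right of (16). That sum has degree less than $\min\{p,\beta\}$, so this range uses at most $p(m/b+1)\le C\sqrt{pm}$ snapshots.

Summing over $m$, at most $C_0\sqrt{pn}$ weights are nonzero, for an absolute constant $C_0$.

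Let $\mathcal LX=S^*XS$, so that $Q_j=\mathcal L^jI$. By (3) and (16), a range with $b\ge p$ contributes

$$\xi_m=\tau\sum_{m\le j<2m}\kappa_j\big[\mathcal L^j(\mathcal L-1)^pI\big]u_0,\qquad0\le\kappa_j\le\binom bp.$$

We have $(\mathcal L-1)I=-D^2$, where now $D=(I-S^*S)^{1/2}$. Moreover, $\mathcal L-1$ is the sum of the commuting maps $X\mapsto(S-I)^*XS$ and $X\mapsto X(S-I)$. Expanding $(\mathcal L-1)^{p-1}$, we obtain for every unit vector $v$

$$|(\xi_m,v)|\le\tau\binom bp\sum_{k=0}^{p-1}\binom{p-1}k\sum_{j\ge m}\big\|DS^{j+k}(S-I)^{p-1-k}u_0\big\|\,\big\|DS^j(S-I)^kv\big\|.$$

Telescoping gives $\sum_{j\ge m}\|DS^jz\|^2\le\|S^mz\|^2$ for every $z\in H$. The Cauchy–Schwarz inequality, (2) and $\binom bp\le(eb/p)^p$ then yield

$$\|\xi_m\|\le\tau\binom bp2^{p-1}\Big(\frac pm\Big)^{(p-1)/2}\|u_0\|\le\tau\sqrt m\,e^{-p}\|u_0\|.$$

Summing over $m$ gives $\|\xi\|\le CTn^{-1/2}e^{-p}\|u_0\|$.

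If $r\ge C_0\sqrt n$, choose $p=\lfloor r^2/(C_0^2n)\rfloor$. Then at most $r$ weights are nonzero, and $n^{-1/2}e^{-p}\le Cr^{-1}e^{-cr^2/n}$. If $2\le r<C_0\sqrt n$, use Theorem 2 with a fixed shift. If $r=1$, take all weights zero. ∎
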